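# Predict-Then-Optimize on Its Own Data: Near-Optimal Regret without Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract** Guarantees for contextual stochastic optimization with endogenous uncertainty depend on how informative the past decisions were. This paper studies the case in which predict-then-optimize (PTO) made those decisions itself. Optimality conditions often make the features collinear, and the standard remedy is forced exploration. We show that none is needed when at least two independently noisy outcomes have relative marginal costs that vary with the context. For smooth features and objectives in any dimension, under two rank conditions and after a finite initial sample, least squares PTO has regret $O(T^{1/2+\varepsilon})$ with high probability, for every $\varepsilon>0$. When the features are collinear, no policy improves the exponent $1/2$. The result covers multi-product pricing with polynomial demand. It also separates PTO from estimate-then-optimize (ETO): on a problem where both are correctly specified, PTO attains this rate and ETO has linear regret.

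**Keywords** Contextual stochastic optimization · Decision-dependent uncertainty · Predict-then-optimize · Incomplete learning

**Mathematics Subject Classification (2020)** 90C15 · 62L05 · 93E35

## 1 Introduction

A decision maker who observes a context $\zeta$, and whose decision $x$ affects a random outcome $\xi$, faces the problem
$$\min_{x\in\mathcal X}\ \mathbb E\,[\,\text{cost}(x,\zeta,\xi)\mid \zeta,x\,].\tag{1}$$
*Predict-then-optimize* (PTO) fits a regression for $\xi$ and minimizes the implied cost. *Estimate-then-optimize* (ETO) fits a regression for the cost itself. Cao, Gao and Yang [7] analyze both methods on arbitrarily dependent data. Under strong convexity, they bound the regret of either method by $1/\Lambda_n$ up to logarithms, where $\Lambda_n$ is the smallest eigenvalue of the design matrix. They also observe that nothing can be learned about the effect of a decision that never varies.

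This leaves open how large $\Lambda_n$ is under the most natural source of endogeneity, in which the past decisions came from the same method. There is reason for pessimism. In pricing, the first-order conditions are linear relations among the features, so any fixed fitted model generates a singular design. There is also a continuum of wrong models that predict demand perfectly at the prices they recommend. The usual policies therefore keep perturbing their decisions.

We show that PTO generates the missing information by itself. The deciding quantity is the vector of marginal costs of the outcomes at the optimal decision. If this vector spans at least two dimensions as the context varies, then under the assumptions of Section 3,
$$\Lambda_n\ge \tfrac12 n^{1/2-\varepsilon},\qquad\text{and the regret over $T$ periods is } O(T^{1/2+\varepsilon}).$$
The method has no tuning parameter and does not know the horizon.

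To see why, compare two runs whose estimates differ slightly in a poorly identified direction. They take slightly different decisions, so their difference moves like a martingale with volatility proportional to its own size. With one outcome, this is a geometric random walk, which collapses to zero. With two, it resembles a time-changed planar Brownian motion, which never reaches zero and makes large excursions. The runs then separate in about $\Lambda_n^2$ periods, and they cannot separate unless one of them acquires information. Hence $\Lambda_n^2$ cannot stay far below $n$.

Section 4 states the growth of $\Lambda_n$. Section 5 derives the performance guarantees, a matching lower bound on the exponent, and the separation from ETO.

### 1.1 Related Literature

The least squares certainty-equivalence rule goes back to [2]. Lai and Robbins [11] showed that it can converge to a wrong decision. Such incomplete learning was studied further in pricing [5, 9] and in adaptive control [13]. Policies with regret of order $\sqrt T$ use forced dispersion, experimentation periods or injected noise [3, 6, 8, 18, 21]. Our lower bound is the usual argument for an uninformative optimal policy [6, 8, 22].

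Most positive results for greedy rules assume that a fixed rule already reveals what the decision requires. This holds under covariate diversity [4], when mean demand at an incumbent price is known [17], and under controller identifiability [14, 20]. Our main case is the opposite one. For finite model classes, greedy fails with positive probability whenever a wrong model confirms itself [19]. Example 1 shows that a smooth class can contain a continuum of such models and still satisfy our theorem.

The closest published result in spirit is [15]. It proves that a least squares self-tuning regulator with at least two estimated parameters identifies them without excitation, at a logarithmic rate. We know of no published result that gives near-optimal regret without exploration when the optimal policy is uninformative.

We use the self-normalized inequality of [1], in the tradition of [12]. Instability caused by multiplicative noise is classical [10]. The trace condition in Assumption 3 is the borderline form of the transience condition in [16].

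## 2 Model Setup

### 2.1 Predict-Then-Optimize

The decision $x\in\mathcal X\subset\mathbb R^k$, the context $\zeta\in\mathcal Z$ and the outcome $\xi\in\mathbb R^m$ satisfy
$$\xi=\Theta^*\varphi(\zeta,x)+\Omega(\zeta,x)G.\tag{2}$$
Here $\varphi(\zeta,x)\in\mathbb R^p$ is a known feature map, $\Theta^*\in\mathbb R^{m\times p}$ is unknown, and $G$ is standardized noise. The unknown matrix $\Omega$ lets the noise depend on the context and the decision.

Let $\Psi(x,\zeta,\mu)$ be the expected cost when the mean outcome is $\mu$. For a cost that is affine in $\xi$, this is the cost itself. Given an estimate $\Theta$, PTO chooses
$$\pi(\Theta,\zeta)\in\arg\min_{x\in\mathcal X}\Phi(x;\Theta,\zeta),\qquad \Phi(x;\Theta,\zeta):=\Psi\big(x,\zeta,\Theta\varphi(\zeta,x)\big).$$

**Example 1** A firm prices $k\ge2$ products, so $m=k$ and $\Psi=-x^\top\mu$. The context $\zeta\in\mathbb R^d$ has a density. Mean demand is $A\zeta+b(x)$, where the entries of $b$ are polynomials of degree at most $D$, for some $D\ge1$. The features are the coordinates of $\zeta$ and the monomials in $x$ of degree at most $D$. The first-order conditions read
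$$A\zeta+g(x)=0,\qquad g:=b+(\partial_xb)^\top x.$$
Since $g$ also has degree at most $D$, these are $k$ linear relations among the features.

Suppose that $b(x)=b_0+Bx$, and let $\widehat B$ be any matrix near $B$. The prices $-(B+\widehat B^\top)^{-1}(b_0+A\zeta)$ are optimal for a model with slope $\widehat B$ that predicts demand at those prices exactly. ♣

### 2.2 Estimate-Then-Optimize

ETO regresses the realized cost on features of $(\zeta,x)$ and minimizes the fitted function. It is the special case of (2) with $m=1$ and $\Psi=\mu$.

**Example 2** A platform posts one price $x$, from a compact interval $\mathcal X\subset(0,\infty)$, and observes the demand of two groups. The context is uniform on $\{e_1,e_2\}$ and indicates which group's payments the platform keeps. Thus
$$\xi=A\zeta-\beta x+G,\qquad G\sim N(0,I_2),\qquad \text{cost}=-x\,\zeta^\top\xi.$$
We assume that $\beta_j>0$ and that $A_{jj}/(2\beta_j)$ is interior to $\mathcal X$ for $j=1,2$. PTO regresses $\xi$ on $(\zeta_1,\zeta_2,x)$. ETO regresses the cost on $(\zeta_1x,\zeta_1x^2,\zeta_2x,\zeta_2x^2)$. Both models are correct, and they describe the same family of objectives. ♣

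## 3 Statistical Estimation

Write $\varphi_t=\varphi(\zeta_t,X_t)$, and let $\mathcal F_t$ be the history through period $t$. Define
$$V_t=\sum_{i\le t}\varphi_i\varphi_i^\top,\qquad \Lambda_t=\lambda_{\min}(V_t),\qquad \widehat\Theta_t=\sum_{i\le t}\xi_i\varphi_i^\top V_t^{-1}.$$
The first $n_0$ decisions come from any nonanticipating rule. From then on,
$$X_{t+1}=\pi(\widehat\Theta_t,\zeta_{t+1}),\qquad t\ge n_0.$$

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_{L^2}$ for the norm under the context distribution. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on the model.

**Assumption 1** *The following holds.*

(i) *The set $\mathcal Z$ is compact, and $\mathcal X$ is compact and convex. The maps $\varphi$ and $\Psi$, and their derivatives up to order three in $(x,\mu)$, are jointly continuous.*

(ii) *For every $\zeta$, the function $\Phi(\cdot;\Theta^*,\zeta)$ has a unique minimizer $x^*(\zeta)$. It is interior, and the Hessian $H(\zeta)$ there is positive definite.*

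(iii) *The sequences $(\zeta_t)$ and $(G_t)$ are i.i.d. and independent of each other. The vector $G$ is centered and sub-Gaussian with identity covariance, and $\mathrm{KL}(G+h\,\|\,G)\lesssim|h|^2$ for all $h$, as for Gaussian noise. The matrix $\Omega$ and its inverse are bounded, and $\Omega$ is Lipschitz in $x$ uniformly in $\zeta$.*

By compactness and the implicit function theorem, there is a ball around $\Theta^*$ on which $\pi$ is unique and has bounded first and second derivatives in $\Theta$. On this ball,
$$\Phi(x;\Theta,\zeta)-\min\Phi(\cdot;\Theta,\zeta)\asymp|x-\pi(\Theta,\zeta)|^2.\tag{3}$$

Let $\varphi^*(\zeta)$, $\Omega^*(\zeta)$ and $\psi^*(\zeta)$ be the values of $\varphi$, $\Omega$ and $\nabla_\mu\Psi$ at the true optimum. Two subspaces govern the analysis:
$$\mathcal N=\ker\mathbb E[\varphi^*\varphi^{*\top}]\subset\mathbb R^p,\qquad \mathcal C=\operatorname{range}\mathbb E[\psi^*\psi^{*\top}]\subset\mathbb R^m.$$
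The first consists of the linear relations among the features under the optimal policy. The second is the span of the marginal costs.

Let $\dot\pi[U]$ be the derivative of $\pi(\cdot,\zeta)$ at $\Theta^*$ in the direction $U$, and put $\dot\varphi[U]=(\partial_x\varphi)\dot\pi[U]$. Both are functions of $\zeta$. Differentiating the first-order condition gives $H\dot\pi[U]=-\nabla_x(\nabla_\mu\Psi^\top U\varphi)$. If the rows of $U$ lie in $\mathcal N$, then $U\varphi^*=0$ almost surely, and therefore
$$H\dot\pi[U]=-(\partial_x\varphi)^\top U^\top\psi^*,\qquad \psi^{*\top}U\dot\varphi[U]=-\dot\pi[U]^\top H\dot\pi[U].\tag{4}$$

**Assumption 2** *The following holds.*

(i) *If $U\neq0$ has its rows in $\mathcal N$ and its columns in $\mathcal C$, then $\|\dot\pi[U]\|_{L^2}>0$.*

(ii) *For every nonzero $v\in\mathcal N$, the linear map $\mathcal S_v:y\mapsto\big(v^\top\dot\varphi[e_ly^\top]\big)_{l\le m}$ from $\mathbb R^p$ to $L^2$ has rank greater than $\dim\mathcal N$.*

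Part (i) says that the unidentified coefficients affect the decision. Part (ii) says that the features whose coefficients can disturb a given relation outnumber the relations. The next assumption drives the mechanism described in the introduction.

**Assumption 3** *The space $\mathcal C$ is nonzero, and there is a matrix $Q$, whose rows form a basis of $\mathcal C$, such that $S(\zeta)=Q\Omega^*\Omega^{*\top}Q^\top$ satisfies $\operatorname{tr}S\ge2\|S\|$ almost surely.*

If $\Omega(\zeta,x)$ is a scalar function times a fixed matrix, we can choose $Q$ to make $S$ a multiple of the identity. Assumption 3 then says exactly that $\dim\mathcal C\ge2$.

**Example 3** In Example 1, suppose that Assumption 1 holds, that $\Omega$ is a scalar function times a fixed matrix, and that $A$ has rank $k$. We verify Assumptions 2 and 3.

Let $z$ be the projection of $\zeta$ on $\ker A$. The pair $(-g(x^*),z)=(A\zeta,z)$ has a density. Smooth maps send null sets to null sets, so $(x^*,z)$ has a density too. Since $\psi^*=-x^*$, we get $\mathcal C=\mathbb R^k$, and Assumption 3 holds.

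Modulo the first-order conditions, any relation among the features involves only $z$ and monomials in $x$, and is therefore trivial. Hence $\mathcal N=\{v_\nu:\nu\in\mathbb R^k\}$, where $v_\nu^\top\varphi=\nu^\top\nabla_x\Phi(x;\Theta^*,\zeta)$. Since $(\partial_x\varphi)^\top v_\nu=H\nu$, Assumption 2(i) follows from (4).

Finally, $v_\nu^\top\dot\varphi[U]=\nu^\top\nabla_x(x^\top U\varphi)$, so
$$\mathcal S_{v_\nu}y=(y^\top\varphi^*)\,\nu+\big(y^\top(\partial_x\varphi)\nu\big)\,x^*.$$
For $\nu\ne0$, the vectors $\nu$ and $x^*$ are almost surely linearly independent. The kernel of $\mathcal S_{v_\nu}$ thus lies in $\mathcal N$ and does not contain $v_\nu$. The rank is at least $p-k+1>k$. ♣

## 4 Growth of the Information

The argument has three parts. The proofs are in Section 6.

(I) As long as little information arrives, the outcomes may be drawn from the current estimate instead of $\Theta^*$. The estimate is then a martingale.

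(II) We couple two copies of this process whose laws are almost equal. With probability bounded below, their difference grows until one of them gains information. This gives Lemma 1.

(III) Since $\log\det V_n=O(\log n)$, such gains cannot occur often. This gives Theorem 1.

Fix $\varepsilon\in(0,1/20]$ and an integer $n$. Call a time $t\in[n_0,2n]$ *admissible* if:

- (a) $n^{2/5}\le\Lambda_t\le n^{1/2-\varepsilon}$;
- (b) $|(\widehat\Theta_t-\Theta^*)V_t^{1/2}|\le\log(2n)$;
- (c) every unit eigenvector of $V_t$ with eigenvalue at most $\sqrt n$ is within $n^{-1/6}$ of $\mathcal N$;
- (d) $\mathbb E[\varphi_{t+1}^\top V_t^{-1}\varphi_{t+1}\mid\mathcal F_t]\le n^{-9/10}$.

**Lemma 1** *Let Assumptions 1–3 hold. There is $c_\varepsilon>0$ such that, for all large $n$ and at every admissible time $t$,*
$$\mathbb P\Big(\log\det V_{t+\lceil n^{1-\varepsilon}\rceil}-\log\det V_t\ge\tfrac12n^{-\varepsilon/10}\ \Big|\ \mathcal F_t\Big)\ge c_\varepsilon.$$

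**Theorem 1** *Let Assumptions 1–3 hold, and let $\varepsilon\in(0,1/20]$. There are $c,C>0$, depending only on the model and $\varepsilon$, with the following property. Outside an event of probability at most $C\exp(-c\log^2n_0)$, the condition $\Lambda_{n_0}\ge\sqrt{n_0}$ implies*
$$\Lambda_n\ge\tfrac12n^{1/2-\varepsilon}\quad\text{and}\quad|\widehat\Theta_n-\Theta^*|^2\le2n^{-1/2+\varepsilon}\log^2n\qquad\text{for all }n\ge n_0.$$

The initial sample is fixed once, and the conclusion holds over the infinite horizon.

## 5 Performance Guarantees

We use the two criteria of [7]. Let $\Phi_*(x,\zeta)=\Phi(x;\Theta^*,\zeta)$. The *approximation error* and the *regret* after $n$ periods are
$$\mathrm{err}_n(\zeta)=\min_x\Phi(x;\widehat\Theta_n,\zeta)-\Phi_*(x^*,\zeta),\qquad \mathrm{reg}_n(\zeta)=\Phi_*(\pi(\widehat\Theta_n,\zeta),\zeta)-\Phi_*(x^*,\zeta).$$
The cumulative regret is $\mathrm{Reg}_T=\sum_{t\le T}[\Phi_*(X_t,\zeta_t)-\Phi_*(x^*(\zeta_t),\zeta_t)]$.

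### 5.1 The Rate of PTO

**Theorem 2 (Performance of PTO)** *Let Assumptions 1–3 hold, and let $\varepsilon\in(0,1/10]$. Outside an event of probability at most $C\exp(-c\log^2n_0)$, the condition $\Lambda_{n_0}\ge\sqrt{n_0}$ implies*
$$\mathrm{Reg}_T\le C\,(n_0+T^{1/2+\varepsilon}),\qquad |\mathrm{err}_n(\zeta)|+\mathrm{reg}_n(\zeta)\le Cn^{-1/2+\varepsilon}$$
*for all $T$, all $n\ge2n_0$ and almost every $\zeta$.*

*Proof* Apply Theorem 1 with $\varepsilon/2$. Then $\widetilde\Theta_n=\widehat\Theta_n-\Theta^*$ satisfies $|\widetilde\Theta_n|^2\le Cn^{-1/2+\varepsilon}$. Both regret bounds follow from (3).

By the envelope theorem, $\mathrm{err}_n=\psi^{*\top}\widetilde\Theta_n\varphi^*+O(|\widetilde\Theta_n|^2)$. Let $\Pi$ be the projection on $\mathcal N^\perp$, so that $\Pi\varphi^*=\varphi^*$ almost surely. For $2n/3<i\le n$ we have
$$|\widetilde\Theta_n\varphi^*(\zeta_i)|\le|\widetilde\Theta_n\varphi_i|+C|\widetilde\Theta_n||\widetilde\Theta_{i-1}|.$$
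Sum the squares and use (E1) and (E2) of Section 6.2. This gives $n|\widetilde\Theta_n\Pi|^2\le C(\log^2n+n^{2\varepsilon})$, which bounds the linear term. □

The exponent $1/2$ cannot be improved when the features are collinear.

**Proposition 1** *Let Assumptions 1–3 hold with $\mathcal N\ne\{0\}$. There are $c>0$ and a matrix $U$ such that, for all large $T$, every policy has expected cumulative regret at least $c\sqrt T$ under $\Theta^*$ or under $\Theta'=\Theta^*+T^{-1/4}U$.*

*Proof* Take $U$ as in Assumption 2(i), and let $\mathrm{Reg}'_T$ be the regret measured under $\Theta'$. By the law of large numbers, $\sum_{t\le T}|\pi(\Theta',\zeta_t)-x^*(\zeta_t)|^2\gtrsim\sqrt T$ with probability tending to one. On that event, (3) gives $\mathrm{Reg}_T+\mathrm{Reg}'_T\ge2c_1\sqrt T$ for some $c_1>0$.

Since $U\varphi^*=0$, we have $|U\varphi_t|\lesssim|X_t-x^*(\zeta_t)|$. The divergence between the two laws of the data is therefore at most $CT^{-1/2}\,\mathbb E_{\Theta^*}\mathrm{Reg}_T$. Suppose that $\mathbb E_{\Theta^*}\mathrm{Reg}_T\le c_2\sqrt T$ with $c_2$ small. The inequalities of Markov and Pinsker give $\mathbb P_{\Theta'}(\mathrm{Reg}_T\le c_1\sqrt T)\ge1/2$. Hence $\mathbb E_{\Theta'}\mathrm{Reg}'_T\ge c_1\sqrt T/3$. □

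### 5.2 Separation from ETO

The bounds in [7] have the same form for PTO and ETO. ETO has a single outcome, however, so it never satisfies Assumption 3. On their own data the two methods can behave very differently.

**Theorem 3 (PTO versus ETO)** *In Example 2, let the first $n_0$ prices alternate, within each context, between two fixed distinct values. Fix $\varepsilon\in(0,1/10]$. With probability tending to one as $n_0\to\infty$:*

(I) *PTO satisfies $\mathrm{Reg}_T\le C(n_0+T^{1/2+\varepsilon})$ for all $T$;*

(II) *ETO satisfies $\liminf_{T\to\infty}\mathrm{Reg}_T/T>0$.*

Part (II) is a form of the incomplete learning found in [5, 11]. Here it occurs at interior prices, after an arbitrarily long initial experiment.

## 6 Proofs for Sections 4 and 5

### 6.1 Proof of Lemma 1

Condition on $\mathcal F_t$ and relabel time $t$ as $0$. Write $\lambda=\Lambda_0$, $P_i=V_i^{-1}$ and $\Omega_i=\Omega(\zeta_i,X_i)$. All bounds below hold for large $n$, uniformly over admissible states.

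**Step 1: a spectral gap.** For $\rho=n^{\varepsilon/10^s}$ with $s=2,\dots,p+1$, the $p$ intervals $(\rho\lambda,\rho^{10}\lambda]$ are disjoint. One of them contains no eigenvalue of $V_0$. Fix that $\rho$, and put
$$\Delta=\rho^{-10},\qquad \ell=\lceil\rho^8\lambda^2\rceil.$$
Then $\Delta\ge n^{-\varepsilon/10}\ge n^{-1/6}$, $\ell\le n^{1-\varepsilon}$, $\lambda\le\ell\Delta$ and $\rho^{16}=o(\lambda)$.

Let $L$ be the diagonal matrix of the $j$ eigenvalues of $V_0$ in $[\lambda,\rho\lambda]$. Let the columns of $E\in\mathbb R^{p\times j}$ be the projections on $\mathcal N$ of corresponding orthonormal eigenvectors. By (c), the singular values of $E$ are $1-o(1)$, and
$$\|P_0-EL^{-1}E^\top\|\lesssim\Delta/\lambda.\tag{5}$$

By (4), the function $E^\top\dot\varphi[NE^\top]$ depends on $N\in\mathbb R^{m\times j}$ only through $QN$. Denote it by $\mathcal T(QN)$. We claim that
$$\|\mathcal Tu\|_{L^2}\asymp|u|.\tag{6}$$
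The upper bound is clear. For the lower bound, write $u=QN$ with the columns of $N$ in $\mathcal C$. The second identity in (4) and Assumption 2(i) give
$$|N|\,\|\mathcal Tu\|_{L^2}\gtrsim\big|\mathbb E[\psi^{*\top}N\,\mathcal Tu]\big|\gtrsim\|\dot\pi[NE^\top]\|_{L^2}^2\gtrsim|N|^2.$$

**Step 2: a surrogate process.** Let $\tau$ be the first time $i$ at which $i=\ell$ or one of the following occurs:
$$\text{gain: }\ \sum_{s=1}^i\varphi_s^\top P_0\varphi_s\ge\Delta,\qquad\qquad \text{drift: }\ |(\widehat\Theta_i-\widehat\Theta_0)V_0^{1/2}|>1.$$
Each summand is $O(1/\lambda)$, so the sum is at most $2\Delta$ for $i\le\tau$. Hence $V_0\preceq V_i\preceq(1+2\Delta)V_0$ for $i\le\tau$. For $i<\tau$, conditions (a) and (b) give $|\widehat\Theta_i-\Theta^*|\le n^{-1/6}$.

In the *surrogate* process, the outcome is $\xi_i=\widehat\Theta_{i-1}\varphi_i+\Omega_iG_i$. The least squares recursion then reads
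$$\widehat\Theta_i=\widehat\Theta_{i-1}+\Omega_iG_i(P_i\varphi_i)^\top.\tag{7}$$
By the chain rule, the divergence between the true and surrogate laws of the stopped path is at most
$$C\,\mathbb E\sum_{i\le\tau}|(\widehat\Theta_{i-1}-\Theta^*)\varphi_i|^2\lesssim\Delta\log^2n=o(1).$$
Under the surrogate law, (7) and $P_iV_0P_i\preceq P_0$ give $\mathbb E|(\widehat\Theta_\tau-\widehat\Theta_0)V_0^{1/2}|^2\lesssim\Delta$. A drift thus has probability $o(1)$. A gain raises $\log\det V$ by at least $\log(1+\Delta)\ge\Delta/2$.

It therefore suffices to bound $\mathbb P(\tau<\ell)$ from below, under the surrogate law, by a positive constant.

**Step 3: two copies.** Run two surrogate processes from the same state with the same contexts. Mark the second with primes, and set
$$U_i=\widehat\Theta_i'-\widehat\Theta_i,\qquad w_i=\varphi_i^\top P_0\varphi_i+\varphi_i'^\top P_0\varphi_i',\qquad B_i=\sum_{s=1}^i|U_{s-1}|\sqrt{w_s}.$$
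For $i\le\tau\wedge\tau'$ we have $|\varphi_i'-\varphi_i|+|\Omega_i'-\Omega_i|\lesssim|U_{i-1}|$, $w_i\lesssim1/\lambda$ and $\sum_{s\le i}w_s\le4\Delta$. Moreover,
$$P_i'\varphi_i'-P_i\varphi_i=P_i(\varphi_i'-\varphi_i)+O\big(B_i\sqrt{w_i}/\lambda\big).\tag{8}$$
Indeed, the remainder is $-P_i(V_i'-V_i)P_i'\varphi_i'$, and
$$V_i'-V_i=\sum_{s=1}^i\big[(\varphi_s'-\varphi_s)\varphi_s'^\top+\varphi_s(\varphi_s'-\varphi_s)^\top\big].$$
Now use $|\varphi_s'^\top P_i'\varphi_i'|\le\sqrt{w_sw_i}$, $|P_i\varphi_s|\le\sqrt{w_s/\lambda}$ and $|P_i'\varphi_i'|\le\sqrt{w_i/\lambda}$.

**Step 4: creating a difference.** Let $d_0=p-\dim\mathcal N$. For $i\le d_0$, let $f_i$ and $\Omega_i^0$ be the values of $\varphi$ and $\Omega$ at $(\zeta_i,\pi(\widehat\Theta_0,\zeta_i))$.

The law of $\varphi^*$ spans $\mathcal N^\perp$, and $f_i=\varphi^*(\zeta_i)+o(1)$. So for some $c_0>0$, the matrix $(f_1,\dots,f_{d_0})$ has least singular value at least $c_0$ with probability at least $c_0$. By (d) and Markov's inequality, $\max_if_i^\top P_0f_i\le n^{-17/20}$ with probability $1-o(1)$. Suppose both events occur. Then $Y=\max_i|P_0f_i|$ satisfies
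$$Y\lesssim1/\lambda,\qquad nY/\lambda\le n^{-1/40}.$$

Let $v$ be the first column of $E$, normalized. By Assumption 2(ii) and compactness, the $(\dim\mathcal N+1)$-th singular value of $\mathcal S_v$ is bounded below, uniformly over unit vectors in $\mathcal N$. The span of the vectors $P_0f_i$ has codimension $\dim\mathcal N$. By the Courant–Fischer theorem, it contains a unit vector $y=\sum_i\gamma_iP_0f_i$ such that
$$\|v^\top\dot\varphi[e_ly^\top]\|_{L^2}\gtrsim1\quad\text{for some }l.\tag{9}$$
Since $\|V_0\|\lesssim n$, we have $|\gamma|\lesssim n$.

Put $\eta=n^{-2}$, and drive the second copy by
$$G_i'=G_i+\eta\gamma_i(\Omega_i^0)^{-1}e_l\quad(i\le d_0),\qquad G_i'=G_i\quad(i>d_0).$$
If either event above fails, take $G'=G$. The shift depends only on the contexts and has size $O(1/n)$. The law of the second copy is therefore within $o(1)$ of the surrogate law in total variation.

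Suppose also that $|G_i|\le C$ for all $i\le d_0$, which has probability bounded below. Use (7) and the identity $P_i\varphi_i=P_0\varphi_i-\sum_{s=1}^iP_0\varphi_s(\varphi_s^\top P_i\varphi_i)$. Induction over $i\le d_0$ shows that, in both copies,
$$|\widehat\Theta_i-\widehat\Theta_0|\lesssim Y,\qquad |P_i\varphi_i-P_0f_i|\lesssim Y/\lambda,$$
and that neither copy stops. Subtracting the two recursions and using (8), we obtain
$$U_i-U_{i-1}=\eta\gamma_ie_l(P_0f_i)^\top+O\Big(\eta nY/\lambda+\max_{s<i}|U_s|/\lambda\Big).$$
Hence $|U_i|\lesssim\eta nY$ for $i\le d_0$, and
$$U_{d_0}=\eta\,e_ly^\top+o(\eta),\qquad B_{d_0}\lesssim\eta\sqrt\lambda.\tag{10}$$
From now on we condition on the first $d_0$ periods and assume that (9) and (10) hold.

**Step 5: the equation for the difference.** For $d_0<i\le\tau\wedge\tau'$, we have $\|P_i-P_0\|\le2\Delta/\lambda$ and
$$\varphi_i'-\varphi_i=\dot\varphi[U_{i-1}](\zeta_i)+O(n^{-1/6}|U_{i-1}|),\qquad \Omega_i=\Omega^*(\zeta_i)+O(n^{-1/6}).$$
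Combining these with (5), (7) and (8) gives
$$U_i-U_{i-1}=\Omega^*(\zeta_i)G_ia_i^\top E^\top+\mathcal R_iG_i,\qquad a_i:=L^{-1}E^\top\dot\varphi[U_{i-1}](\zeta_i).$$
Here $\mathcal R_i$ is a linear map determined by the past and $\zeta_i$, and
$$\|\mathcal R_i\|\lesssim\lambda^{-1}\Big(\Delta|U_{i-1}|+\big(\sqrt\lambda\,|U_{i-1}|+B_i\big)\sqrt{w_i}\Big).\tag{11}$$
Thus $U_i=U_{d_0}+N_iE^\top+M_i$, with the martingales
$$N_i=\sum_{s=d_0+1}^i\Omega^*(\zeta_s)G_sa_s^\top,\qquad M_i=\sum_{s=d_0+1}^i\mathcal R_sG_s.$$

Decompose $E^\top\dot\varphi[U_{d_0}]=\mathcal Tu^0+f^\perp$, where $f^\perp$ is orthogonal in $L^2$ to the range of $\mathcal T$. Define
$$u_i=u^0+QN_i,\qquad r_i=\big(|u_i|^2+\|f^\perp\|_{L^2}^2\big)^{1/2}.$$
By (6), (9) and (10),
$$r_{d_0}\asymp\eta,\qquad \|E^\top\dot\varphi[U_i]\|_{L^2}\ge c\,r_i-C|M_i|.\tag{12}$$

**Step 6: the difference grows.** We proceed in stages $s=0,1,\dots$, with levels $h=\rho^sr_{d_0}$. A stage starts at a time when neither copy has stopped and
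$$r\ge h,\qquad|N|\le\rho h,\qquad|M|\le\rho^{-3}h.$$
Stage $0$ starts at time $d_0$. A stage ends, possibly at once, when one of the following occurs:

- (A) a copy stops, or $r\ge\rho h$;
- (B) $r\le h/\rho$;
- (C) $|N|>\rho^2h$, or $|M|>\rho^{-2}h$, or the stage has lasted $\lceil\rho^7\lambda^2\rceil$ periods.

It *succeeds* if neither (B) nor (C) holds at its end. If it succeeds and neither copy has stopped, the next stage can start. We show that each stage succeeds with conditional probability at least $1/3$. We may assume that $r<\rho h$ at the start. Sums below run over the stage, and $r_{\rm end}$ is the final value of $r$.

From time $d_0$ until just before the stage ends, $|U_i|\lesssim\rho^2h$. Hence $|a_i|\lesssim\rho^2h/\lambda$. By (10) and the Cauchy–Schwarz inequality, $B_i\lesssim\rho^2h\sqrt{\ell\Delta}$. So (11) yields
$$\sum\|\mathcal R_i\|^2\lesssim\lambda^{-2}\rho^4h^2\ell\Delta^2\lesssim\rho^{-8}h^2.\tag{13}$$

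Since $\mathbb E\max_{d_0<i\le\ell}|G_i|^2\lesssim\log n$, the final step is small, and $\mathbb E r_{\rm end}^2\lesssim\rho^2h^2$. The process $r_i^2$ has compensator $\sum|a_i|^2\operatorname{tr}S(\zeta_i)$. Therefore
$$\mathbb E\sum|a_i|^2\lesssim\rho^2h^2.\tag{14}$$
On the other hand, (12) shows that during the stage
$$\mathbb E[|a_i|^2\mid\mathcal F_{i-1}]\ge(\rho\lambda)^{-2}\big(ch/\rho-Ch/\rho^2\big)^2\gtrsim h^2\rho^{-4}\lambda^{-2}.$$
The expected duration is thus $O(\rho^6\lambda^2)$. Apply Markov's inequality to the duration, and Doob's inequality to $N$ and $M$ using (14) and (13). This gives $\mathbb P(\mathrm C)=O(1/\rho)$.

It remains to bound $\mathbb P(\mathrm B)$. Regard $r$ as a function of $u$, and let $F=\max\{\log(r/h),-\log(2\rho)\}$. If $r(u)\ge h/\rho$, then for every increment $\delta$,
$$F(u+\delta)\ge F(u)+\frac{\langle u,\delta\rangle}{r^2}+\frac{r^2|\delta|^2-2\langle u,\delta\rangle^2}{2r^4}-C\Big(\frac{\rho|\delta|}{h}\Big)^3.$$
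For $|\delta|\le h/(2\rho)$ this is Taylor's theorem. For larger $\delta$ it holds because $F$ is Lipschitz with constant $2\rho/h$.

Take $\delta=Q\Omega^*(\zeta_i)G_ia_i^\top$ and average over $G_i$. The linear term vanishes. The quadratic term has nonnegative mean, because Assumption 3 gives
$$2\,\mathbb E\langle u,\delta\rangle^2\le2\|S\|\,|a_i|^2r^2\le(\operatorname{tr}S)\,|a_i|^2r^2=r^2\,\mathbb E|\delta|^2.$$
The cubic terms contribute $O(\rho^{16}/\lambda)=o(1)$ over the stage. Optional stopping now gives
$$-o(1)\le\mathbb EF_{\rm end}\le\big(1-2\,\mathbb P(\mathrm B)\big)\log\rho+\mathbb E\log^+\frac{r_{\rm end}}{\rho h}.$$
The last term is $O(1)$, so $\mathbb P(\mathrm B)\le1/2+o(1)$. The stage succeeds with probability at least $1/3$.

**Step 7: conclusion.** Let $s^*=\lceil3\log n/\log\rho\rceil$, which is bounded in terms of $p$ and $\varepsilon$. Suppose that $s^*$ stages succeed and neither copy stops. Then $r\gtrsim n$ and $|M|\le\rho^{-3}r$, so (12) gives $|U|\gtrsim n$. This is impossible, since $|U|\le2\lambda^{-1/2}$ before stopping.

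The first $d_0$ periods and $s^*$ stages together take fewer than $\ell$ periods. Hence $\mathbb P(\tau\wedge\tau'<\ell)\gtrsim3^{-s^*}$. By Step 4, this probability is at most $2\,\mathbb P(\tau<\ell)+o(1)$. Step 2 completes the proof. □

### 6.2 Proof of Theorem 1

We may take $n_0$ large, and we work on the event $\Lambda_{n_0}\ge\sqrt{n_0}$. Outside an event of probability $C\exp(-c\log^2n_0)$, the following hold for all $t\ge n_0$:

- (E1) $|(\widehat\Theta_t-\Theta^*)V_t^{1/2}|\le\log t$;
- (E2) $\sum_{2t/3<i\le t}(v^\top\varphi^*(\zeta_i))^2\ge c\,t\operatorname{dist}(v,\mathcal N)^2$ for every $v$;
- (E3) $\sum_{i=t}^{2t}\mathbb E[\varphi_{i+1}^\top V_i^{-1}\varphi_{i+1}\mid\mathcal F_i]\le\log^2t$.

For (E1) we use [1, Theorem 1]. It states that if the scalars $\epsilon_i$ are $\sigma$-sub-Gaussian given the past and $\varphi_i$, then with probability at least $1-\delta$, for all $t$,
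$$\Big|(I+V_t)^{-1/2}\sum_{i\le t}\varphi_i\epsilon_i\Big|^2\le\sigma^2\log\frac{\det(I+V_t)}{\delta^2}.\tag{15}$$
Apply it to each outcome and each $t$ with $\delta=\exp(-c\log^2t)$, and use $I+V_t\preceq2V_t$.

Statement (E2) is Hoeffding's inequality for the entries of $\varphi^*\varphi^{*\top}$ on $\mathcal N^\perp$.

For (E3), the variables $z_i=\varphi_{i+1}^\top V_i^{-1}\varphi_{i+1}$ lie in $[0,1]$, and $\sum_{i=t}^{2t}z_i\le2\log(\det V_{2t+1}/\det V_t)\lesssim\log t$. Apply Markov's inequality to the supermartingale $\exp\sum_i(\tfrac12\mathbb E[z_i\mid\mathcal F_i]-z_i)$.

Now let $n\ge n_0$, and suppose that $\Lambda_n\ge n^{2/5}$ but $\Lambda_{2n}\le n^{1/2-\varepsilon}$. Then (a) and (b) hold for all $t\in[n,2n]$, and $|\varphi_{t+1}-\varphi^*(\zeta_{t+1})|\lesssim n^{-1/5}\log n$. For $t\in[3n/2+1,2n]$ and a unit vector $v$, (E2) gives
$$n\operatorname{dist}(v,\mathcal N)^2\lesssim v^\top V_tv+n^{3/5}\log^2n,$$
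which implies (c). By (E3), condition (d) fails at no more than $n^{9/10}\log^2n$ of these times. So all but $o(n)$ of the times in $[3n/2,2n]$ are admissible.

Let $t_1$ be the first admissible time from $3n/2$ on, and let $t_{i+1}$ be the first from $t_i+\lceil n^{1-\varepsilon}\rceil$ on. In the situation just described, $t_{K+1}$ exists for $K=\lfloor n^\varepsilon/8\rfloor$.

By Lemma 1 and Azuma's inequality, the following holds outside an event of probability $\exp(-cn^\varepsilon)$: if $t_{K+1}$ exists, then the increase in Lemma 1 follows at least $c_\varepsilon K/2$ of the times $t_1,\dots,t_K$. In that case $\log\det V_{2n}-\log\det V_n\ge cn^{9\varepsilon/10}$, which is impossible because the left side is $O(\log n)$.

Thus $\Lambda_n\ge n^{2/5}$ implies $\Lambda_{2n}\ge n^{1/2-\varepsilon}\ge(2n)^{2/5}$ outside the exceptional events. Apply this for $n=n_0,2n_0,4n_0,\dots$ and sum the probabilities. Monotonicity of $\Lambda_n$ gives $\Lambda_n\ge(n/4)^{1/2-\varepsilon}$ for all $n\ge n_0$, and (E1) gives the bound on the estimate. □

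### 6.3 Proof of Theorem 3

**Part (I).** Here $\mathcal N$ is spanned by $v=(-x^*(e_1),-x^*(e_2),1)$, and $\psi^*=-x^*\zeta$ spans $\mathbb R^2$. Since $v^\top\partial_x\varphi=1$, Assumption 2(i) follows from (4). For $y=(y_1,y_2,0)$, the $j$th coordinate of $\mathcal S_vy$ at the context $e_j$ is $y_j/(2\beta_j)$, so $\mathcal S_v$ has rank at least two. Finally, $\Lambda_{n_0}\gtrsim n_0$ with probability tending to one. Theorem 2 applies.

**Part (II).** The ETO regression separates by context. Condition on the contexts, keep the periods with $\zeta=e_1$, and renumber them. Let $n$ be the number of initial periods among them; $n\to\infty$ in probability.

Write the relevant demand as $\xi_t=\alpha-\beta x_t+G_t$, with optimal price $x^*=\alpha/(2\beta)$. ETO computes the least squares estimates $(\widehat\alpha_t,\widehat\beta_t)$ with weights $w_i=x_i^2$. Let $\bar x_t$ and $\bar G_t$ be weighted means, and put
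$$W_t=\sum_{i\le t}w_i,\qquad J_t=\sum_{i\le t}w_i(x_i-\bar x_t)^2,\qquad \delta_t=\frac{\widehat\alpha_t}{2\widehat\beta_t}-\bar x_t,$$
$$u_t=2\widehat\beta_tW_t\delta_t=\sum_{i\le t}w_i(\xi_i-\widehat\beta_tx_i),\qquad Z_t=u_t+\frac{2\widehat\beta_tJ_t}{\bar x_t}.$$

*The early periods.* Let $n_1=\lceil n^{3/2}\rceil$. By (15), with probability tending to one, both estimates are within $n^{-1/2}\log n$ of the truth for $n\le t\le n_1$. Then $J_{n_1}\asymp n$, $|\bar x_{n_1}-x^*|\lesssim n^{-1/2}\log n$ and $|Z_{n_1}|\lesssim n\log n$. Also,
$$J_{n_1}(\beta-\widehat\beta_{n_1})=\sum_{i\le n_1}w_iG_i(x_i-\bar x_{n_1})=\sum_{i\le n}w_iG_i(x_i-x^*)+O_P(n^{1/4}\log n).$$
The last sum is Gaussian with variance of order $n$. So with probability tending to one,
$$n^{-0.55}\le|\widehat\beta_{n_1}-\beta|\le n^{-0.45}.\tag{16}$$

*The later periods.* From $n_1$ on, stop when $|Z_t|>nt^{0.1}$ or $|\widehat\beta_t-\beta|>n^{-0.4}$. Let primes denote time $t+1$, and write $w=w_{t+1}$. When the price is the unconstrained optimum $\bar x+\delta$, the prediction error is $e=G'+b$, with $b=-\bar G+(\widehat\beta-\beta)\delta$. The updates are
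$$\bar x'=\bar x+\frac{w\delta}{W'},\qquad J'=J+\frac{wW\delta^2}{W'},\qquad \widehat\beta'=\widehat\beta-\frac{wW\delta}{W'J'}\,e,\qquad u'=u+we\Big(1+\frac{\bar x'u}{2\widehat\beta J'}\Big).$$

By induction, before stopping we have $|\delta_t|\lesssim nt^{-0.9}$, $J_t=J_{n_1}+O(n^{0.8})$ and $\bar x_t=x^*+o(1)$. In particular, the price is interior and $b_t$ is bounded. We also have $\delta_t^2\lesssim n/t$ and $|b_t|\le|\bar G_t|+Ct^{-1/2}$. Substituting the updates into $Z$ gives
$$Z'=(1+\chi e)Z+O\big((1+|e|)\,n/t\big),\qquad \chi=\frac{w\bar x'}{2\widehat\beta J'}-\frac{w}{\widehat\beta W'\bar x'}\asymp\frac1n.$$

Let $s=0.95$. Since $e$ is conditionally $N(b_t,1)$ and $s<1$, a second-order expansion gives
$$\mathbb E\big[|1+\chi e|^s\mid\mathcal F_t\big]\le1+\kappa_t,\qquad \kappa_t:=\Big(\frac{C|b_t|}n-\frac c{n^2}\Big)^+\lesssim\min\Big\{\frac{|b_t|}n,\ n^2b_t^4\Big\}.$$
Burkholder's inequality gives $\mathbb E\bar G_t^4\lesssim t^{-2}$. Splitting the sum at $t=n^2$, we obtain $\mathbb E\sum_t\kappa_t=O(1)$ up to the stopping time.

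Put $m_t=|Z_t|^s/(nt^{0.1})^s$. Subadditivity of $|\cdot|^s$ yields
$$\mathbb E[m_{t+1}\mid\mathcal F_t]\le(1+\kappa_t)m_t+Ct^{-1.045}.$$
Hence $m_t\prod_{n_1\le i<t}(1+\kappa_i)^{-1}+C\sum_{i\ge t}i^{-1.045}$, once stopped, is a nonnegative supermartingale that starts at $o(1)$. By the maximal inequality, $\sup_tm_t=o_P(1)$ up to and including the stopping time.

Over the same range, the martingale part of $\widehat\beta_t-\widehat\beta_{n_1}$ has variance $O(\sum_{t\ge n_1}t^{-1.8})$. Its drift has expected total variation $O(\sum_{t\ge n_1}t^{-1.4})$. So $\sup_t|\widehat\beta_t-\widehat\beta_{n_1}|=O_P(n^{-0.6})$.

Together with (16), this shows that with probability tending to one the process never stops and $|\widehat\beta_t-\beta|\ge\frac12n^{-0.55}$ for all $t\ge n_1$. The normal equations give
$$2\widehat\beta_t\delta_t=\alpha-(\beta+\widehat\beta_t)\bar x_t+\bar G_t.$$
Since $\delta_t\to0$ and $\bar G_t\to0$, we have $x_{t+1}-\alpha/(\beta+\widehat\beta_t)\to0$. The price therefore eventually stays a fixed distance from $x^*$. These periods have asymptotic frequency one half, so the regret is linear. □

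## 7 Conclusion

With two outcomes whose relative marginal costs vary, PTO supplies the information that its own guarantees require, and it attains the optimal regret exponent. Reducing the outcomes to a single cost, as ETO does, can destroy this property.

The result has limits. It needs an initial sample, independent contexts, interior optima, and a regression that is linear in its parameters. We do not know whether Assumption 2(ii) can be dropped, or whether the factor $T^\varepsilon$ can be replaced by logarithms in this generality. The ETO regression in Theorem 3 violates Assumption 2(ii) as well as Assumption 3, so that example does not show that either is necessary on its own. Extending the coupling to nonlinear links, and to contexts that respond to past decisions, remains open.

## References

1. Abbasi-Yadkori Y, Pál D, Szepesvári C (2011) Improved algorithms for linear stochastic bandits. Advances in Neural Information Processing Systems 24
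2. Anderson TW, Taylor JB (1976) Some experimental results on the statistical properties of least squares estimates in control problems. Econometrica 44(6):1289–1302
3. Ban GY, Keskin NB (2021) Personalized dynamic pricing with machine learning: High-dimensional features and heterogeneous elasticity. Management Science 67(9):5549–5568
4. Bastani H, Bayati M, Khosravi K (2021) Mostly exploration-free algorithms for contextual bandits. Management Science 67(3):1329–1349
5. den Boer AV, Zwart B (2014) Simultaneously learning and optimizing using controlled variance pricing. Management Science 60(3):770–783
6. Broder J, Rusmevichientong P (2012) Dynamic pricing under a general parametric choice model. Operations Research 60(4):965–980
7. Cao J, Gao R, Yang Z (2024) Statistical inference of contextual stochastic optimization with endogenous uncertainty. Optimization Online
8. Keskin NB, Zeevi A (2014) Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies. Operations Research 62(5):1142–1167
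9. Keskin NB, Zeevi A (2018) On incomplete learning and certainty-equivalence control. Operations Research 66(4):1136–1167
10. Khasminskii R (2012) Stochastic Stability of Differential Equations, 2nd edn. Springer
11. Lai TL, Robbins H (1982) Iterated least squares in multiperiod control. Advances in Applied Mathematics 3(1):50–73
12. Lai TL, Wei CZ (1982) Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. Annals of Statistics 10(1):154–166
13. Lin W, Kumar PR, Seidman TI (1985) Will the self-tuning approach work for general cost criteria? Systems & Control Letters 6(2):77–85
14. Liu Z (2026) Controller identifiability: The boundary between logarithmic and square-root local minimax regret in structured adaptive LQR. arXiv:2609.37063
15. Liu Z (2026) Control and identification in least-squares self-tuning regulation with unknown input gain. arXiv:2609.11831
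16. Peres Y, Popov S, Sousi P (2013) On recurrence and transience of self-interacting random walks. Bulletin of the Brazilian Mathematical Society 44(4):841–867
17. Qiang S, Bayati M (2016) Dynamic pricing with demand covariates. arXiv:1604.07463
18. Simchowitz M, Foster DJ (2020) Naive exploration is optimal for online LQR. International Conference on Machine Learning
19. Slivkins A, Xu Y, Zuo S (2025) Greedy algorithm for structured bandits: A sharp characterization of asymptotic success/failure. arXiv:2503.04010
20. Vignola L, Zeilinger M, Lee BD (2026) Polylogarithmic regret via certainty equivalence in degenerate LQR. arXiv:2611.21927
21. Walton N, Zhang Y (2020) Perturbed pricing. arXiv:2010.12300
22. Ziemann I, Sandberg H (2021) On uninformative optimal policies in adaptive LQR with unknown B-matrix. Learning for Dynamics and Control
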